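# NONLINEAR SMOOTHERS AND ADDITIVE MODELS: A CONVERSE TO THE BACKFITTING THEOREM

Claude

*Autonomous unpublished manuscript*

We determine which smoothers can be used in cyclic backfitting regardless of the design. A smoother here is an arbitrary map $S$ of $\mathbb R^n$ into itself, $n\ge3$. We show that backfitting $S$ with any finite set of one-covariate ridge regressions always converges, to a limit independent of the starting values, if and only if $S$ solves a least-squares problem with a convex penalty. For linear $S$ this means symmetry with eigenvalues in $[0,1]$, the sufficient condition of Buja, Hastie and Tibshirani. We also show that backfitting $S$ with convexly penalized terms never cycles if and only if $S$ solves a least-squares problem with some penalty, convex or not. The designs on which other smoothers fail are constructed, and may contain many correlated covariates. Running medians of three can cycle in this way, as can splines retuned at each step by generalized cross-validation or $C_p$. A spline retuned by marginal likelihood with a fixed error variance cannot. Finally, for a class of linear smoothers that includes Gaussian kernels, asymmetry causes divergence even with independent covariates: for fixed $n$, almost surely for infinitely many numbers of terms.

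*Key words and phrases.* Additive model, backfitting, Gauss–Seidel algorithm, nonlinear smoother, penalized least squares, smoothing parameter.

## 1. Introduction

Suppose that a response vector $y\in\mathbb R^n$ is to be approximated by a sum $f_1+\cdots+f_p$, where $f_j$ depends only on the $j$th covariate. Given a scatterplot smoother $S_j$ for each covariate, the *backfitting algorithm* repeats the updates

$$f_j\leftarrow S_j\Big(y-\sum_{k\ne j}f_k\Big),\qquad j=1,\dots,p,1,\dots,p,\dots. \tag{1}$$

The algorithm uses nothing but the output of $S_j$, so any smoother can be tried. Buja, Hastie and Tibshirani (1989), henceforth BHT, proved that it converges for every design when the $S_j$ are symmetric matrices with eigenvalues in $[0,1]$. In their Section 6 they asked whether the theory extends to nonlinear smoothers. Their examples included running medians and smoothers that choose their smoothing parameter from the data.

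Later work gives sufficient conditions of two kinds. The first treats (1) as coordinate descent on a penalized sum of squares. This covers convex penalties [Tseng (2001), Tibshirani (2017)] and many nonconvex ones [Attouch, Bolte and Svaiter (2013)]. Smooth backfitting [Mammen, Linton and Nielsen (1999)] changes the kernel estimator so that a least-squares criterion becomes available. The second kind does without a criterion, but restricts the design or the number of terms. Examples are the two-term results of Opsomer and Ruppert (1997) and Xia (2009) for kernel methods, and of Bauschke and Combettes (2008) for resolvents of monotone operators.

It is also known which maps arise from a criterion [Moreau (1965), Gribonval and Nikolova (2020)], and that many practical denoisers have asymmetric Jacobians [Reehorst and Schniter (2019)]. Such results say when the descent proof is unavailable. They do not say whether the algorithm then fails.

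We show that it does fail, on some design. If a smoother is not a penalized least-squares method, then adding suitable linear terms to the model makes backfitting cycle forever. No regularity of the smoother is assumed, and its departure from penalized least squares may be arbitrarily small. Together with the descent argument, this answers the question of BHT as far as convergence guarantees for all designs are concerned.

The difficulty is that the smoother is given. We may design only the other terms, and each of them damps oscillations. It is not enough to make a solution unstable, since the iteration might then converge elsewhere. We have to close an orbit exactly.

The construction borrows from several subjects. Its aim resembles that of converse passivity theorems [Colgate and Hogan (1988)]; see also Safonov and Kulkarni (2000) for the role of gradient maps in stability theory. That many nearby projections can imitate a rotation is familiar from Aharonov and Vardi (1980) and Oikhberg (1999). We also use an accessibility argument in the manner of Jurdjevic and Sussmann (1972), and a fixed-point treatment of higher harmonics as in Mees and Bergen (1975). Goujaud, Taylor and Dieuleveut (2023) use roots of unity to make a given optimization method cycle, but there the nonlinearity is designed.

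Section 2 concerns single smoothers. Section 3 states the main theorems and Section 4 proves them. Section 5 treats several nonlinear terms and independent covariates. Section 6 discusses the limits of the results.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a complex vector, $a^\top$ is the transpose and $a^*$ the conjugate transpose. The subdifferential and conjugate of a convex function $\psi$ are $\partial\psi$ and $\psi^*$. A map $S$ is *monotone* on $G$ if $\langle S(u)-S(u'),u-u'\rangle\ge0$ for all $u,u'\in G$. Throughout, $n\ge3$. Theorems 3–5 use only the Euclidean structure, so they also hold on the space of centered vectors when $n\ge4$.

## 2. Nonlinear smoothers

### 2.1. Definition and examples

A *smoother* is any map $S:\mathbb R^n\to\mathbb R^n$. Its design points are regarded as part of $S$. We call $S$ *penalized* if there is a function $h:\mathbb R^n\to(-\infty,\infty]$, not identically infinite, such that for every $u$,

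$$S(u)\ \text{ minimizes }\ \tfrac12\|u-f\|^2+h(f)\ \text{ over } f. \tag{2}$$

We call $S$ *convexly penalized* if $h$ can be taken convex and lower semicontinuous. We use two known facts.

* **(F1)** $S$ is penalized iff there is a convex $\psi:\mathbb R^n\to\mathbb R$ with $S(u)\in\partial\psi(u)$ for all $u$. One may then take $h=\psi^*-\frac12\|\cdot\|^2$ [Gribonval and Nikolova (2020), Theorem 1].
* **(F2)** $S$ is convexly penalized iff it is penalized and 1-Lipschitz [Moreau (1965)].

In particular, a smoother that agrees almost everywhere with a penalized smoother has a symmetric Jacobian on any open set where it is continuously differentiable.

**Example 1.** *Linear smoothers.* A matrix is penalized iff it is symmetric and nonnegative definite. It is convexly penalized iff its eigenvalues are also at most 1. Kernel and running-line smoothers are typically asymmetric.

**Example 2.** *Linear terms.* Given a covariate vector $x\ne0$ and a convex $\ell:\mathbb R\to\mathbb R$, map $u$ to $\beta x$, where $\beta$ minimizes $\frac12\|u-\beta x\|^2+\ell(\beta)$. This smoother is convexly penalized. We call it a *ridge term* if $\ell(\beta)=\beta^2/2$; any other positive ridge constant is obtained by rescaling $x$. We shall also use piecewise linear $\ell$, of which the lasso penalty is an example.

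**Example 3.** *Running medians.* Let $n\ge4$ and take running medians of three, copying the endpoints. Near a vector that begins $(1,4,2,3)$, the second output is $u_3$ and the third is $u_4$. The Jacobian is asymmetric there, so this continuous smoother is not penalized.

**Example 4.** *Admissible smoothers.* Let $u\sim N(\mu,\sigma^2I)$, with $\sigma$ known, $\mu\in\mathbb R^n$ and squared error loss. Every admissible estimator agrees almost everywhere with a generalized Bayes rule [Brown (1971)]. Such a rule is the gradient of the convex analytic function

$$\psi(u)=\sigma^2\log\int\exp\big\{(\langle u,\mu\rangle-\tfrac12\|\mu\|^2)/\sigma^2\big\}\,d\pi(\mu),$$

and is therefore penalized [see Gribonval (2011)].

### 2.2. Recognizing a penalized smoother

The next result shows that failure to be penalized can always be seen either at two points or in one derivative.

**Proposition 1.** *Let $G\subset\mathbb R^n$ be open and of full measure, and let $S$ be monotone on $G$. Then either $S$ agrees on $G$ with a penalized smoother, or $S$ has an asymmetric derivative at some point of $G$.*

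The proof is in the Appendix. It must exclude the possibility that the curl of $S$ is carried by a null set.

### 2.3. Choice of smoothing parameters

Let $K$ be a symmetric nonnegative definite matrix with at least two distinct positive eigenvalues, such as a cubic spline penalty matrix. Put $S_\lambda=(I+\lambda K)^{-1}$ for $0\le\lambda\le\infty$, where $S_\infty$ is the projection onto the nullspace of $K$. A selection rule $\lambda(u)$ defines the nonlinear smoother $T(u)=S_{\lambda(u)}u$.

**Proposition 2.**

(a) *Let $c:[0,\infty]\to(-\infty,\infty]$ be a fixed function, not identically infinite. If $\lambda(u)$ minimizes $u^\top(I-S_\lambda)u+c(\lambda)$, then $T$ is penalized.*

(b) *Suppose that $\lambda(\rho u)=\lambda(u)$ for all $\rho>0$, and that $\lambda$ is not almost everywhere constant. Then $T$ does not agree almost everywhere with any penalized smoother.*

(c) *The conclusion of* (b) *holds if $\lambda(u)$ is the largest minimizer of either*

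$$\mathrm{GCV}=\frac{\|(I-S_\lambda)u\|^2}{[\operatorname{tr}(I-S_\lambda)]^2}\qquad\text{or}\qquad C_p=\|(I-S_\lambda)u\|^2+2\sigma^2\operatorname{tr}S_\lambda .$$

*Here $\sigma^2>0$ is fixed and GCV is extended continuously to $\lambda=0$. In both cases $T$ is continuous on an open set of full measure.*

The proof is in the Appendix. Marginal likelihood with fixed $\sigma^2$ is the case $c(\lambda)=-\sigma^2\log\det_+(I-S_\lambda)$ of (a), where $\det_+$ is the product of the nonzero eigenvalues [see Wahba (1985)]. Part (b) covers every nonconstant rule that is unaffected by the units of the response.

## 3. The additive model

### 3.1. The algorithm

We single out one smoother $S$ and call the others, $R_1,\dots,R_m$, its *companions*. From starting values $g_{j,0}$, sweep $t\ge1$ of backfitting computes

$$u_t=y-\sum_jg_{j,t-1},\qquad f_t=S(u_t),\qquad g_{j,t}=R_j\Big(y-f_t-\sum_{k<j}g_{k,t}-\sum_{k>j}g_{k,t-1}\Big). \tag{3}$$

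The *fit* after sweep $t$ is $f_t+\sum_jg_{j,t}$. Fixed points of a sweep are the solutions of the normal equations of BHT. Backfitting *cycles* if $(f_t,g_{1,t},\dots,g_{m,t})$, $t\ge1$, is periodic and not constant.

### 3.2. The convergence results

**Theorem 3.** *For an arbitrary map $S:\mathbb R^n\to\mathbb R^n$, $n\ge3$, the following are equivalent.*

(a) *$S$ is convexly penalized.*

(b) *For every $y$ and every finite family of symmetric linear companions with eigenvalues in $[0,1)$, backfitting converges to a limit that does not depend on the starting values.*

(c) *The same holds for every $y$ and every finite family of ridge terms.*

A nonconvex penalty can produce several solutions, so that the limit depends on the start. The next theorem allows this and asks only that cycles be absent.

**Theorem 4.** *For an arbitrary map $S:\mathbb R^n\to\mathbb R^n$, $n\ge3$, the following are equivalent.*

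(a) *$S$ is penalized.*

(b) *Backfitting does not cycle for any finite family of convexly penalized companions, any $y$ and any starting values.*

(c) *Backfitting started at zero does not cycle for any $y$ and any finite family of linear terms with convex piecewise linear penalties.*

Under a mild continuity assumption, ridge terms suffice to produce a cycle. With piecewise linear penalties the cycle also survives perturbation of the data.

**Theorem 5.** *Let $n\ge3$. Suppose that $S$ is continuous on an open set $G$ of full measure, and does not agree on $G$ with a penalized smoother.*

(a) *There are ridge terms, a response and starting values for which backfitting cycles, with every $u_t$ in $G$, and the fit does not converge.*

(b) *There are convex piecewise linear penalties $\ell_1,\dots,\ell_m$ and a nonempty open set of data $(y,x_1,\dots,x_m)$ on which backfitting started at zero cycles and the fit does not converge.*

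**Corollary 5.1.** *A matrix $S$ gives convergent backfitting for all ridge companions, responses and starting values iff it is symmetric with eigenvalues in $[0,1]$.*

**Proof.** Sufficiency follows from Theorem 3. By Theorem 5(a), convergence forces $S$ to be symmetric and nonnegative definite. Suppose that $Sx=\theta x$ with $\theta>1$. With one ridge term on $x$, each sweep multiplies a difference in starting coefficients by $\theta\|x\|^2/(1+\|x\|^2)$. This exceeds 1 when $\|x\|$ is large. □

**Corollary 5.2.** *The conclusions of Theorem 5 hold for every asymmetric linear smoother, for running medians of three, and for the GCV and $C_p$ smoothers of Proposition 2. The marginal likelihood smoother with fixed $\sigma^2$ never cycles with convexly penalized companions.*

This follows from Theorems 4 and 5, Examples 1 and 3, and Proposition 2. Failures of convergence when smoothing parameters are reselected inside an iteration have been reported in a related setting by Wood (2008).

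A small example can be checked by hand. Let $S$ be the running median of three and $y=(-10,\,57.6,\,-39.6,\,10)^\top$. Add ridge regressions on $(0,6,-1,0)^\top$ and $(0,2,-3,0)^\top$, with ridge constants 10 and 4. Started at $(5.1,9.5)$, the two coefficients alternate between $(6.1,10.5)$ and $(5.1,9.5)$.

## 4. The construction of cycles

### 4.1. Periodic chains

Fix covariates $x_1,\dots,x_m$. A *chain* of period $N$ consists of $N$-periodic sequences $u_t,r_{j,t}\in\mathbb R^n$ and $\beta_{j,t}\in\mathbb R$ satisfying

$$r_{0,t}=u_t-S(u_t),\qquad r_{j,t}=r_{j-1,t}-(\beta_{j,t}-\beta_{j,t-1})x_j. \tag{4}$$

Terms with $x_j=0$ have no effect and may be discarded. The chain is *closed* if

$$u_{t+1}-u_t=r_{m,t}-r_{0,t}. \tag{5}$$

In that case $y=u_t+\sum_j\beta_{j,t-1}x_j$ does not depend on $t$. With $g_{j,t}=\beta_{j,t}x_j$, the vector $r_{j,t}$ is the residual of the whole model just after term $j$ is updated in sweep $t$. Hence a closed chain is a run of (3), for linear terms with penalties $\ell_j$, exactly when

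$$x_j^\top r_{j,t}\in\partial\ell_j(\beta_{j,t})\qquad\text{for all }j,t. \tag{6}$$

The run is a cycle if $u_t$ is not constant.

Call a chain *ordered* if $\beta_{j,t}<\beta_{j,t'}$ implies $x_j^\top r_{j,t}\le x_j^\top r_{j,t'}$. Call it *strictly ordered* if the implied inequality is strict.

**Proposition 6.** *A closed ordered chain with nonconstant $u_t$ gives a cycle, started at zero, for some convex piecewise linear penalties. If the chain is strictly ordered and $S$ is continuous at each $u_t$, then the same coefficients $\beta_{j,t}$ are produced for all data near $(y,x_1,\dots,x_m)$.*

**Proof.** Subtracting $\beta_{j,0}$ from every $\beta_{j,t}$ preserves (4), (5) and the ordering. We may therefore assume that $\beta_{j,0}=0$.

Place the knots of $\ell_j$ at the values $\beta_{j,t}$. Between consecutive knots, choose a slope that separates the numbers $x_j^\top r_{j,t}$ attached to the left knot from those attached to the right knot. Take the two outer slopes sufficiently negative and positive. Then $\ell_j$ is convex and (6) holds.

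In the strict case we can put each $x_j^\top r_{j,t}$ in the interior of its subdifferential. With the coefficients held fixed, these finitely many numbers depend continuously on the data at the given point. So (6) persists. □

A *ridge chain* is one with $\beta_{j,t}=x_j^\top r_{j,t}$, which is (6) for ridge terms. It is strictly ordered.

We use only $N=2$ and odd $N$. Let $Z$ be the set of $N$th roots of unity with argument in $(0,\pi]$. Write a real periodic sequence as its mean plus $\operatorname{Re}\sum_{\zeta\in Z}\hat u(\zeta)\zeta^t$, with $\hat u(-1)$ real. Put $s_\zeta=1-\bar\zeta$. For a ridge chain, (4) says that all the $r_j$ have the same mean and that

$$\hat r_{j-1}(\zeta)=(I+s_\zeta x_jx_j^\top)\hat r_j(\zeta).$$

Since $\operatorname{Re}s_\zeta>0$, these matrices have inverses of norm at most 1. Every periodic sequence $u_t$ thus determines a ridge chain, and $\hat r_m(\zeta)=\Phi(\zeta)\hat r_0(\zeta)$, where

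$$\Phi(\zeta)=(I+s_\zeta x_mx_m^\top)^{-1}\cdots(I+s_\zeta x_1x_1^\top)^{-1}. \tag{7}$$

This chain is closed iff

$$(\zeta-1)\hat u(\zeta)+(I-\Phi(\zeta))\hat r_0(\zeta)=0\qquad\text{for all }\zeta\in Z. \tag{8}$$

### 4.2. Cycles of period two

**Proposition 7.** *Suppose that $\langle S(u)-S(u'),u-u'\rangle<0$. Then there is a closed ordered chain in which $u_t$ alternates between $u$ and $u'$. If $u+S(u)\ne u'+S(u')$, it can be taken to be a ridge chain with nonconstant $r_{m,t}$.*

**Proof.** Put $\hat u=(u-u')/2$, $\hat f=(S(u)-S(u'))/2$, $a=\hat u-\hat f$ and $b=-\hat u-\hat f$. Then $\hat r_0(-1)=a$, and the chain is closed iff $\hat r_m(-1)=b$. The hypothesis gives $\|b\|<\|a\|$.

If $b\ne0$, join $a$ to $b$ by a smooth curve along which the norm has a negative derivative. For a sufficiently fine subdivision $a=c_0,c_1,\dots,c_m=b$, all the numbers $d_j=\langle c_{j-1}-c_j,c_j\rangle$ are positive. Set $x_j=(c_{j-1}-c_j)/\sqrt{2d_j}$. Then $(I+2x_jx_j^\top)c_j=c_{j-1}$, so $\Phi(-1)a=b$.

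If $b=0$, take one term with $x_1=a$ and $\beta_{1,t}=(-1)^t/2$. Then $r_{1,t}$ is constant, so the chain is closed and ordered. □

### 4.3. Slow oscillations

A monotone smoother requires a longer cycle. If its derivative is asymmetric, it slightly amplifies a suitable slow elliptical oscillation of the residual. The companions must return the residual to the right position while losing less than this small gain. Many nearly collinear ridge terms can do so.

Let $N\ge3$ be odd, $\omega=2\pi/N$ and $z=e^{i\omega}$. Let $\mathcal G$ be the set of all tuples $(\Phi(\zeta))_{\zeta\in Z}$ of the form (7), with $m$ and the $x_j$ arbitrary. It is a semigroup in $\prod_{\zeta\in Z}GL_n(\mathbb C)$. For $a\in\mathbb C^n$, let $\Gamma(a)$ be the $2\times2$ Gram matrix of $\operatorname{Re}a$ and $\operatorname{Im}a$.

**Proposition 8.** *Let $S$ have derivative $J$ at a point $u^\circ$, where $J\ne J^\top$ or $J=-I$.*

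(a) *There is a closed ordered chain with nonconstant $u_t$.*

(b) *If $S$ is continuous near $u^\circ$, there is a closed ridge chain with nonconstant $u_t$ and $r_{m,t}$, and with every $u_t$ as close to $u^\circ$ as desired.*

We need three lemmas. The first two concern the companions alone and are proved in the Appendix.

**Lemma 8.1.** *Let $\mathcal P$ be the closure of the set of finite products of orthogonal projections of $\mathbb R^n$. If $a,b\in\mathbb C^n$ and $\Gamma(a)-\Gamma(b)$ is nonnegative definite, then $b\in\mathcal Pa$.*

**Lemma 8.2.** *Every neighborhood of the identity in $\prod_{\zeta\in Z}GL_n(\mathbb C)$ contains a nonempty open subset of that group which lies in $\mathcal G$.*

**Lemma 8.3.** *Let $J\ne J^\top$ or $J=-I$. There are an odd $N$ and a vector $v\in\mathbb C^n$ such that $a=(I-J)v$ and $b=(zI-J)v$ have the following properties. The vector $a$ is nonzero, $\operatorname{Re}b$ and $\operatorname{Im}b$ are linearly independent, and some neighborhood $U$ of $b$ lies in the closure of $\{\Phi(z)a:\Phi\in\mathcal G\}$.*

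**Proof.** Put $B=I-J$, so that $a=Bv$ and $b=a+(z-1)v$. For all large odd $N$, we shall find $v$ and a real $x$ such that

$$\Gamma(a')-\Gamma(b)\text{ is positive definite},\qquad\text{where }a'=(I+s_zxx^\top)^{-1}a. \tag{9}$$

This suffices. Condition (9) forces $a\ne0$ and is open in $v$. For large $N$ the matrix $zI-J$ is invertible, so a small change in $v$ makes $\operatorname{Re}b$ and $\operatorname{Im}b$ independent. By Lemma 8.1, $\mathcal Pa'$ contains a neighborhood of $b$. For a real unit vector $e$, we have $(I+s_z\tau^2ee^\top)^{-1}\to I-ee^\top$ as $\tau\to\infty$. Every orthogonal projection is a product of such limits. Hence $\mathcal Pa'$ lies in the required closure.

*Case 1: $B$ is asymmetric and has rank at least two.* For $v=v_1+iv_2$ with $v_1,v_2$ real,

$$\kappa:=\operatorname{Im}(a^*v)=v_2^\top(B-B^\top)v_1 .$$

This is positive on a nonempty open set, and $Bv_1,Bv_2$ are independent on a dense set. Fix a $v$ with both properties. Then $x\mapsto x^\top a$ maps $\mathbb R^n$ onto $\mathbb C$, so we can choose $x$ with $(x^\top a)^2=-a^\top v$.

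Both $s_z$ and $z-1$ equal $i\omega+O(\omega^2)$. Therefore

$$a'=a-i\omega(x^\top a)x+O(\omega^2),\qquad b=a+i\omega v+O(\omega^2).$$

It follows that

$$\|a'\|^2-\|b\|^2=2\kappa\omega+O(\omega^2),\qquad a'^\top a'-b^\top b=O(\omega^2).$$

The eigenvalues of $\Gamma(a')-\Gamma(b)$ are $\frac12\big(\|a'\|^2-\|b\|^2\pm|a'^\top a'-b^\top b|\big)$. This proves (9).

*Case 2: $B$ is asymmetric and has rank one.* Write $B=ac^\top$ with $a,c$ real and $\|c\|=1$. Asymmetry means that $(c^\top a)^2<\|a\|^2$. Put $b=(c^\top a+z-1)c$ and $v=(b-a)/(z-1)$. Then $c^\top v=1$, so $Bv=a$ as required.

Choose a real unit vector $e$ for which $\eta=e^\top a$ satisfies $0<\eta^2<\|a\|^2-(c^\top a)^2$, and take $x=\omega^{-1/2}e$. As $\omega\to0$, we have $a'\to a-\frac12(1+i)\eta e$ and

$$\Gamma(a')-\Gamma(b)\to\begin{pmatrix}\|a\|^2-(c^\top a)^2-\eta^2&0\\0&0\end{pmatrix}+\frac{\eta^2}4\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

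The limit is positive definite.

*Case 3: $J=-I$.* Take $v_1,v_2$ orthonormal and $x=0$. Then $\Gamma(a')-\Gamma(b)=(4-|z+1|^2)I$. □

### 4.4. Closing the chain

**Proof of Proposition 8.** Take $N,v,a,b$ and $U$ from Lemma 8.3.

(a) We close the chain approximately with ridge terms, and then adjust the last $n$ of them.

Choose small, linearly independent covariates $x_n',\dots,x_1'$ in turn. Define $b_n=b$ and $b_{k-1}=(I+s_zx_k'x_k'^\top)b_k$. We require that $b_0\in U$ and that, for each $k$, the $N$ numbers

$$\theta_{k,t}=\operatorname{Re}(x_k'^\top b_kz^t),\qquad 1\le t\le N,$$

be distinct. This is possible: each $b_k$ is near $b$ and so has independent real and imaginary parts, and the last requirement then excludes only finitely many hyperplanes for $x_k'$.

Given $\varepsilon>0$, choose $\Phi\in\mathcal G$ with $\|\Phi(z)a-b_0\|<\varepsilon$. Follow its terms by $x_1',\dots,x_n'$, and form the ridge chain of $u_t=u^\circ+\rho\operatorname{Re}(vz^t)$. By differentiability, $r_{0,t}$ equals its mean plus $\rho\operatorname{Re}(az^t)+o(\rho)$. For small $\rho$, the discrepancy in (5),

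$$e_t=r_{m,t}-r_{0,t}-(u_{t+1}-u_t),$$

is therefore $O(\rho\varepsilon)$. The constants in these bounds do not depend on $\Phi$, because all factors in (7) have norm at most 1.

The sequence $e_t$ has mean zero, so we can write

$$e_t=\sum_{k=1}^n(\delta_{k,t}-\delta_{k,t-1})x_k'$$

with periodic $\delta_{k,t}=O(\rho\varepsilon)$. Add $\delta_{k,t}$ to the coefficient of $x_k'$ and recompute the residuals from (4). The chain is now closed, and the earlier terms are unchanged.

For the term $x_k'$, both the coefficient and the inner product of $x_k'$ with its residual equal a constant plus $\rho\theta_{k,t}+O(\rho\varepsilon)$. For small $\varepsilon$ both are ordered in $t$ as the $\theta_{k,t}$ are. So the chain is ordered.

(b) We first find an interior point $\Phi$ of $\mathcal G$ with $\Phi(z)a=b$. By Lemma 8.2 there is a nonempty open $\mathcal O\subset\mathcal G$ such that $\Theta(z)^{-1}b\in U$ for all $\Theta\in\mathcal O$. These vectors form an open set, because $b\ne0$. One of them therefore equals $\Phi_0(z)a$ for some $\Phi_0\in\mathcal G$. Take $\Phi=\Theta\Phi_0$, which lies in the open subset $\mathcal O\Phi_0$ of $\mathcal G$.

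Near an interior point, the matrices $\Phi(\zeta)$ can be varied independently. The determinant of

$$L(\zeta)=(\zeta-1)I+(I-\Phi(\zeta))(I-J)$$

is a polynomial in the entries of $\Phi(\zeta)$, and is nonzero at $\Phi(\zeta)=I$. After a small change we may thus assume that $L(\zeta)$ is invertible for every $\zeta\ne z$, with $\Phi$ still interior.

Now try

$$u_t=u^\circ+\rho\operatorname{Re}\sum_{\zeta\in Z}v_\zeta\zeta^t,\qquad v_z=v,\qquad\|v_\zeta\|\le1\ \text{ for }\zeta\ne z.$$

Then $\hat r_0(\zeta)=\rho\{(I-J)v_\zeta+e_\zeta\}$. For small $\rho$ the errors $e_\zeta$ are continuous functions of $(v_\zeta)_{\zeta\ne z}$. They do not involve $\Phi$, and they tend uniformly to zero with $\rho$.

For $\zeta\ne z$, equation (8) becomes

$$v_\zeta=-L(\zeta)^{-1}(I-\Phi(\zeta))e_\zeta .$$

For small $\rho$, Brouwer's theorem gives a simultaneous solution in the product of the unit balls. The remaining equation is

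$$\Phi(z)(a+e_z)=b+e_z .$$

Since $a\ne0$ and $e_z\to0$, it can be met by a change in $\Phi(z)$ that tends to zero with $\rho$. This change leaves the other equations intact and keeps $\Phi$ in $\mathcal G$. The resulting ridge chain is closed. Finally, $\hat u(z)=\rho v$ and $\hat r_m(z)=\rho(b+e_z)$ are nonzero. □

### 4.5. Proofs of the main theorems

When $S$ and its companions have penalties $h,h_1,\dots,h_m$, put

$$Q=\tfrac12\Big\|y-f-\sum_jg_j\Big\|^2+h(f)+\sum_jh_j(g_j).$$

This is finite after one sweep, and no update increases it. An update of a convexly penalized term decreases it by at least half the squared change in that term.

**Proof of Theorem 4.** Assume (a). Along a periodic run $Q$ is constant, so the companions do not move. Then $u_t$ and $f_t$ are constant too. This proves (b), and (b) contains (c).

Suppose that (a) fails. If $S$ is not monotone, apply Proposition 7. If it is monotone, apply Proposition 1 with $G=\mathbb R^n$, and then Proposition 8(a). In either case Proposition 6 shows that (c) fails. □

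**Proof of Theorem 5.** If $S$ is monotone on $G$, part (a) follows from Propositions 1 and 8(b). Otherwise some pair $u,u'\in G$ violates monotonicity. If any such pair has $u+S(u)\ne u'+S(u')$, use Proposition 7.

In the remaining case, fix a violating pair. By continuity $(w,u')$ is also a violating pair for all $w$ near $u$. Hence $S(w)=u'+S(u')-w$ near $u$, and Proposition 8(b) applies with $J=-I$.

In every case the fit $y-r_{m,t}$ is periodic and not constant. This proves (a). Part (b) follows from Proposition 6, since a nonconstant periodic fit stays nonconstant under a small perturbation. □

**Proof of Theorem 3.** Assume (a). A symmetric companion with eigenvalues in $[0,1)$ has a positive definite quadratic penalty on its range (BHT, Section 2.6). So $Q$ is strongly convex and lower semicontinuous. The iterates are bounded and their successive differences tend to zero. All the smoothers are continuous, so every cluster point solves the normal equations. At such a point the common residual is a subgradient of each penalty, and the point is the unique minimizer of $Q$. This proves (b), which contains (c).

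Assume (c). Let $r=u-S(u)$ and $r'=u'-S(u')$, and suppose that $d=\langle r-r',u-u'\rangle<0$. For $x=(u-u')/\sqrt{-d}$ we have

$$u+xx^\top r=u'+xx^\top r'.$$

Take this vector as the response, with one ridge term on $x$. Then the distinct coefficients $x^\top r$ and $x^\top r'$ both give fixed points, contrary to (c). Thus $I-S$ is monotone.

By Proposition 7, any pair that violates the monotonicity of $S$ has $u+S(u)=u'+S(u')$. Thus $I+S$ is monotone as well, and

$$|\langle S(u)-S(u'),u-u'\rangle|\le\|u-u'\|^2. \tag{10}$$

This forces continuity. An everywhere defined monotone map is locally bounded, so it suffices to consider $u_k\to u$ with $S(u_k)\to g$. Let $e$ be a unit vector and $\tau>0$. Applying (10) to $(u_k,u+\tau e)$ and to $(u,u+\tau e)$ gives $|\langle g-S(u),e\rangle|\le2\tau$. Hence $g=S(u)$.

Theorem 5(a), with $G=\mathbb R^n$, now shows that $S$ is penalized. So $S=\nabla\psi$ with $\psi$ convex. Since $I-S$ is monotone, the Hessians of the mollifications of $\psi$ lie between $0$ and $I$. Thus $S$ is 1-Lipschitz, and (F2) gives (a). □

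## 5. Further features of backfitting

### 5.1. Several nonlinear terms

For sufficiently regular penalized smoothers, any number of terms may have nonconvex penalties. The following is an application of the method of Attouch, Bolte and Svaiter (2013). A proof is included in the Appendix.

**Proposition 9.** *Let $S_j=\nabla\psi_j$ for $1\le j\le p$. Suppose that each $\psi_j$ is convex, has a locally Lipschitz gradient, and is real analytic or semialgebraic. Then every bounded run of* (1) *converges to a solution of the normal equations.*

By Example 4, this covers any collection of admissible smoothers, taken in their continuous versions. Conversely, every smoother to which Theorem 5 applies is inadmissible. This is a nonlinear counterpart of the fact that admissible linear smoothers satisfy the condition of BHT [Cohen (1966)].

### 5.2. Independent covariates

The designs of Section 4 are built for the given smoother. For linear smoothers, asymmetry also causes failure when the covariates are drawn independently and each is smoothed by the same method.

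Let $W$ be the space of centered vectors in $\mathbb R^n$, with $n\ge3$ fixed. Given linear maps $S_1,S_2,\dots$ of $W$, say that backfitting *diverges at $p$* if, for almost every $y\in W$, the run of (1) started at zero has fits $\hat y_t$ with $\limsup_t\|\hat y_t\|^{1/t}>1$.

**Theorem 10.** *Let $S_1,S_2,\dots$ be independent and identically distributed linear maps of $W$, with a law invariant under relabeling of the observations. Suppose that their eigenvalues lie in $[0,1)$, that $E\operatorname{tr}S_1>0$, and that $E\|(I-S_1)^{-1}\|^2<\infty$.*

*If $S_1$ is asymmetric with positive probability, then almost surely backfitting diverges at infinitely many $p$. Moreover, the probability that it diverges at $p$ is bounded away from zero for all large $p$.*

If instead $S_1$ is almost surely symmetric, the theorem of BHT gives convergence for every $p$. Theorem 10 is proved in the Appendix. The growth that the proof exhibits is slow, with a rate of order $p^{-3/2}$ per sweep.

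**Example 5.** *Gaussian kernels.* Let all covariate values be independent and uniform on $[0,1]$. Let $M$ be the Nadaraya–Watson matrix of one covariate, with a Gaussian kernel of fixed bandwidth, and center its output.

The matrix $M$ is stochastic with positive entries, and is almost surely similar to a positive definite matrix. The centered smoother $S_1$ has the eigenvalues of $M$ other than the simple eigenvalue 1. By compactness of the design space, $(I-S_1)^{-1}$ is bounded.

Symmetry on $W$ would imply

$$M_{12}+M_{23}+M_{31}-M_{21}-M_{32}-M_{13}=0.$$

The left side is analytic in the design points on all of $\mathbb R^n$. When all but three points are sent to infinity, it tends to

$$\frac{c-b}{d-a}+\frac{a-c}{d-b}+\frac{b-a}{d-c},\qquad d=1+a+b+c,$$

where $a,b,c$ are the kernel weights of the pairs $23$, $13$ and $12$. This is nonzero for distinct $a,b,c$, by strict convexity of $\tau\mapsto1/(d-\tau)$. Hence $S_1$ is almost surely asymmetric, and Theorem 10 applies.

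## 6. Discussion

The main points are as follows.

1. A smoother is free of cycles with all convexly penalized companions exactly when it is itself a penalized least-squares method.
2. It converges to a limit independent of the start, with all ridge companions, exactly when its penalty can be taken convex.
3. For a piecewise smooth procedure, one asymmetric Jacobian inside a smooth piece proves that a failing design exists.
4. The rule that selects the smoothing parameter matters. Marginal likelihood with fixed variance preserves descent, whereas GCV and $C_p$ do not.

These results concern guarantees. They are compatible with the good behavior of nonlinear smoothers reported by Breiman and Friedman (1985). Several questions remain.

(i) How many companions are needed to make a given smoother cycle? Our construction gives no general bound.

(ii) Is there an analogue of Theorem 10 in which every term uses the same nonlinear smoother? In Theorems 3–5 the companions that cause failure are linear terms.

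(iii) How likely is a cycle for a realistic design with few terms? Theorem 5(b) gives an open set of data, but does not estimate its size.

## APPENDIX

### A.1. Proofs of results in Section 2

**Proof of Proposition 1.** Extend $S|_G$ to a maximal monotone operator. Its domain is dense, so it is defined everywhere and locally bounded. It is differentiable almost everywhere by the theorem of Mignot (1976); see Alberti and Ambrosio (1999) for these facts. Thus $S$ is measurable, locally essentially bounded, and differentiable at almost every point of $G$. Suppose that all these derivatives are symmetric.

Let $S_\varepsilon$ be a mollification of $S$. It is smooth and monotone, and $DS_\varepsilon\to DS$ at every point of differentiability. Fix $i\ne k$ and put

$$c_\varepsilon=\partial_iS_\varepsilon^k-\partial_kS_\varepsilon^i.$$

Then $c_\varepsilon\to0$ almost everywhere.

With the other coordinates fixed, the planar map $F=(u_i+S^i_\varepsilon,\,u_k+S^k_\varepsilon)$ is strictly monotone, hence injective. Moreover,

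$$\det DF=\det\tfrac12(DF+DF^\top)+c_\varepsilon^2/4\ge c_\varepsilon^2/4 .$$

The integral of $c_\varepsilon^2$ over a square is therefore at most four times the area of its image under $F$. That area is bounded uniformly in $\varepsilon\le1$, and locally uniformly in the other coordinates. So $c_\varepsilon$ is bounded in $L^2_{\rm loc}$, and by uniform integrability it tends to zero in $L^1_{\rm loc}$.

The distributional curl of $S$ thus vanishes. Hence $S=\nabla\psi$ almost everywhere, for a locally Lipschitz $\psi$. This function is convex, because its mollifications have monotone gradients.

For each $u\in G$, monotonicity gives $\langle\nabla\psi(w)-S(u),w-u\rangle\ge0$ for almost every $w$. Integrating along almost every ray from $u$ and using continuity, we obtain $\psi(w)\ge\psi(u)+\langle S(u),w-u\rangle$ for all $w$. So $S(u)\in\partial\psi(u)$ on $G$. Choose any subgradients off $G$ and apply (F1). □

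**Proof of Proposition 2.** (a) The function $\psi(u)=\frac12\sup_\lambda\{u^\top S_\lambda u-c(\lambda)\}$ is finite and convex. The supremum is attained at $\lambda(u)$, so $T(u)\in\partial\psi(u)$.

(b) Suppose that $T=\nabla\psi$ almost everywhere, with $\psi$ convex and $\psi(0)=0$. Since $T(\rho u)=\rho T(u)$, we have $\psi(\rho u)=\rho^2\psi(u)$. Euler's identity gives $\psi(u)=\frac12u^\top S_{\lambda(u)}u$ almost everywhere.

Put $\mu=\lambda/(1+\lambda)\in[0,1]$ and $q(\mu,u)=\frac12u^\top S_\lambda u$. In an orthonormal eigenbasis of $K$, with eigenvalues $k_i$,

$$\partial_\mu q=-\frac12\sum_{k_i>0}\frac{k_iu_i^2}{(1-\mu+\mu k_i)^2}.$$

This is negative on $\Omega=\{u:Ku\ne0\}$. By continuity, $q(1,u)\le\psi(u)\le q(0,u)$ everywhere. The equation $\psi(u)=q(\tilde\mu(u),u)$ therefore defines a locally Lipschitz function $\tilde\mu$ on $\Omega$, equal almost everywhere to the selected $\mu$.

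Differentiation gives $\nabla\psi=T+(\partial_\mu q)\nabla\tilde\mu$ almost everywhere. Hence $\nabla\tilde\mu=0$ almost everywhere. The set $\Omega$ is connected, since $K$ has rank at least two. So $\tilde\mu$ is constant, a contradiction.

(c) Both rules are semialgebraic in the parameter $\mu$. They are therefore continuously differentiable on an open set of full measure.

GCV is scale invariant. At a unit eigenvector of $K$ with eigenvalue $k>0$, the criterion equals

$$\Big(\sum_{k_i>0}\frac{k_i(1+\lambda k)}{k(1+\lambda k_i)}\Big)^{-2}.$$

This is strictly increasing in $\lambda$ for the smallest positive $k$, and strictly decreasing for the largest. By joint continuity, the selected $\mu$ is near 0 on one open set and near 1 on another. So (b) applies.

For $C_p$, the derivative in $\lambda$ is twice

$$H(\lambda,u)=\lambda u^\top K^2S_\lambda^3u-\sigma^2\operatorname{tr}(KS_\lambda^2).$$

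Since $H(0,u)<0$, we have $\lambda(u)>0$. Comparison with $\lambda=0$ shows that $\lambda(u)<\infty$ when $\|(I-S_\infty)u\|^2>2n\sigma^2$.

Choose such a $u$, near which $\lambda$ is continuously differentiable, and which has nonzero components in two different positive eigenspaces of $K$. Differentiating $H(\lambda(u),u)=0$ shows that $\nabla\lambda$ is a nonzero multiple of $K^2S_\lambda^3u$. This vector is not parallel to $KS_\lambda^2u$, because $k/(1+\lambda k)$ is strictly increasing in $k$. Hence the Jacobian

$$DT=S_\lambda-KS_\lambda^2u\,(\nabla\lambda)^\top$$

is asymmetric. □

### A.2. Proofs of results in Section 4

**Proof of Lemma 8.1.** Let $M=(\operatorname{Re}a,\operatorname{Im}a)$ and write $\Gamma(a)-\Gamma(b)=\gamma_1\gamma_1^\top+\gamma_2\gamma_2^\top$. Since $M^\top M-\gamma_1\gamma_1^\top$ is nonnegative definite, there is a vector $e_0$ in the range of $M$ with $\|e_0\|\le1$ and $M^\top e_0=\gamma_1$. As $n\ge3$, we can add a component orthogonal to that range to obtain a unit vector $e$. Applying $I-ee^\top$ lowers $\Gamma(a)$ by $\gamma_1\gamma_1^\top$.

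After repeating this with $\gamma_2$, we may assume that $\Gamma(a)=\Gamma(b)$. Then $b=Oa$ for some $O\in SO(n)$, again because $n\ge3$.

Let $\mathcal H=\{O\in SO(n):Oa\in\mathcal Pa\}$. If $O_1a=P_1a$ and $O_2a=P_2a$, then

$$O_1O_2a=(O_1P_2O_1^\top)P_1a.$$

Since $\mathcal P$ is invariant under orthogonal conjugation, $\mathcal H$ is closed under products.

Choose an orthonormal basis such that $E=\operatorname{span}(e_1,e_2)$ contains $\operatorname{Re}a$ and $\operatorname{Im}a$. Rotations of $E^\perp$ fix $a$. Consider a rotation through an angle $\theta$ in the plane of $e_i$ and $e_k$, where $i\le2<k$. Project successively onto the images of $E$ under the rotations through $\theta/l,2\theta/l,\dots,\theta$. This rotates the $e_i$ component and multiplies it by $\cos^l(\theta/l)$, while the other component is unchanged. Letting $l\to\infty$ shows that the rotation lies in $\mathcal H$. These rotations generate $SO(n)$. □

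**Proof of Lemma 8.2.** Put $\gamma(x)=(I+s_\zeta xx^\top)_{\zeta\in Z}$. For a list $X=(x_1,\dots,x_m)$, put $\Psi(X)=\gamma(x_1)\cdots\gamma(x_m)$. This is the inverse of the tuple in (7).

Let $\mathcal T(X)$ be the range of the differential of $\Psi$ at $X$, multiplied on the left by $\Psi(X)^{-1}$. It is a real subspace of the space of tuples of complex matrices. For concatenated lists,

$$\mathcal T(X,X')=\Psi(X')^{-1}\mathcal T(X)\Psi(X')+\mathcal T(X'). \tag{11}$$

Among lists of all lengths, choose $X_0$ for which $\mathcal T_0=\mathcal T(X_0)$ has the largest dimension. By (11), $\mathcal T(X,X_0)=\mathcal T_0$ for every $X$. Hence

$$\mathcal T(X)\subset\Psi(X_0)\mathcal T_0\Psi(X_0)^{-1}.$$

Taking $X=X_0$ and comparing dimensions shows that the right side is $\mathcal T_0$. Thus $\mathcal T_0$ contains every $\mathcal T(X)$. Applying (11) to $(X_0,x)$ now gives

$$\gamma(x)^{-1}\mathcal T_0\gamma(x)\subset\mathcal T_0. \tag{12}$$

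Take $x=\sqrt\alpha\,e$ with $e$ a unit vector, and vary $\alpha>0$. We find that $\mathcal T_0$ contains the tuple

$$\big((\alpha+1/s_\zeta)^{-1}ee^\top\big)_{\zeta\in Z}.$$

The coefficient vectors span $\mathbb C^Z$ over the reals. Indeed, suppose that $\operatorname{Re}\sum_\zeta c_\zeta(\alpha+1/s_\zeta)^{-1}=0$ for all $\alpha>0$. Since $N$ is odd, the points $-1/s_\zeta$ and their conjugates are all distinct. Comparison of poles gives $c_\zeta=0$ for every $\zeta$.

So $\mathcal T_0$ contains every tuple of complex symmetric matrices. Apply (12) to a tuple with a single nonzero entry $M=M^\top$, and differentiate at $\alpha=0$. This produces the entry $s_\zeta(Mee^\top-ee^\top M)$. Such entries span the complex skew-symmetric matrices. Therefore $\mathcal T_0$ is the whole space.

On lists of the length of $X_0$, the polynomial map $\Psi$ has full rank at one point, hence on a dense set. In particular it has full rank at lists arbitrarily close to zero. It is an open map near each of them, and $\Psi(0)=I$. Taking inverses proves the lemma. □

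### A.3. Proofs of results in Section 5

**Proof of Proposition 9.** Write $f_j=S_j(u_j)$ and $r=y-\sum_jf_j$. As a function of the latest inputs $u_1,\dots,u_p$, the penalized criterion is

$$F=\tfrac12\|r\|^2+\sum_j\big\{\langle u_j,f_j\rangle-\psi_j(u_j)-\tfrac12\|f_j\|^2\big\}.$$

It is locally Lipschitz and subanalytic. Let $F_t$ be its value after sweep $t$, and let $\delta_t$ be the norm of the change in $(f_1,\dots,f_p)$ during that sweep. The inputs are bounded along a bounded run.

An update from $(u',f')$ to $(u,f)$ lowers $F$ by

$$\psi_j(u)-\psi_j(u')-\langle f',u-u'\rangle\ge\|f-f'\|^2/(2L).$$

Here $L$ is a sufficiently large local Lipschitz constant. To obtain the inequality, note that $\psi_j-\langle f',\cdot\rangle$ is minimized at $u'$, and evaluate it at $u-(f-f')/L$. Thus $F_t-F_{t+1}\ge\delta_{t+1}^2/(2L)$.

Almost everywhere, $dF=\sum_j\langle u_j-f_j-r,\,df_j\rangle$. After sweep $t$, each $\|u_j-f_j-r\|$ is at most $\sqrt p\,\delta_t$. So the limiting subgradients of $F$ there have norm at most $C\delta_t$.

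We use the Łojasiewicz inequality of Bolte, Daniilidis and Lewis (2007). Near any point $w$, a continuous subanalytic $F$ satisfies $|F-F(w)|^\theta\le C\operatorname{dist}(0,\partial F)$ for some $\theta\in(0,1)$, where $\partial F$ is the limiting subdifferential. Covering the compact set of cluster points gives $\varepsilon_t^\theta\le C\delta_t$ for large $t$, where $\varepsilon_t=F_t-\lim_kF_k$.

If some $\varepsilon_t$ vanishes, the run is constant thereafter. Otherwise, by concavity,

$$\delta_{t+1}^2\le C\delta_t(\varepsilon_t^{1-\theta}-\varepsilon_{t+1}^{1-\theta}),\qquad\text{so}\qquad 2\delta_{t+1}\le\delta_t+C(\varepsilon_t^{1-\theta}-\varepsilon_{t+1}^{1-\theta}).$$

Hence $\sum_t\delta_t<\infty$. The limit solves the normal equations by continuity. □

**Proof of Theorem 10.** Put $A_j=(I-S_j)^{-1}S_j$ and $\Psi_p(s)=(I+sA_1)\cdots(I+sA_p)$.

*A criterion for divergence.* Let $r_{j,t}$ be the residual after update $j$ of sweep $t$, with $r_{0,1}=y$ and $r_{0,t+1}=r_{p,t}$. The updated component is $A_jr_{j,t}$. For the zero start, the formal series $V_j(w)=\sum_{t\ge1}r_{j,t}w^t$ satisfy

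$$V_{j-1}=(I+(1-w)A_j)V_j,\qquad V_0=w(y+V_p).$$

Therefore

$$\{\Psi_p(1-w)-wI\}V_p(w)=wy. \tag{13}$$

Suppose that the matrix in (13) is singular at some $w_0$ with $0<|w_0|<1$. Almost every $y\in W$ lies outside its range. For such $y$, the radius of convergence of $V_p$ is at most $|w_0|$. So backfitting diverges at $p$.

*The Gaussian limit.* The permutation group acts absolutely irreducibly on $W$. Hence $EA_1=\alpha I$, and the eigenvalue assumptions give $\alpha>0$. Put $D_j=A_j-\alpha I$. Then $H_p=p^{-1/2}\sum_{j\le p}D_j$ converges in law to a centered Gaussian matrix $H$.

The support of $H$ is a permutation-invariant linear space that contains an asymmetric matrix. The skew-symmetric maps of $W$ form the irreducible representation $(n-2,1,1)$. It does not occur among the symmetric maps, whose constituents are $(n)$, $(n-1,1)$ and, for $n\ge4$, $(n-2,2)$. The support therefore contains every skew-symmetric map.

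A nonzero skew-symmetric map has an eigenvalue in the upper half-plane. We can thus choose a closed disk $\Delta$ in the open upper half-plane, and an open ball $\mathcal B$ of matrices with $P(H\in\mathcal B)>0$, as follows: every matrix in the closure of $\mathcal B$ has an eigenvalue inside $\Delta$ and none on its boundary.

*Locating a singular point.* For $\xi$ in a bounded set, put

$$s=\frac{2\pi i+\xi p^{-1/2}}{\alpha p},\qquad s'=\frac{s}{1+\alpha s}.$$

Then $(1+\alpha s)^p=1+\xi p^{-1/2}+O(p^{-1})$, and

$$\Psi_p(s)=(1+\alpha s)^p\Big(I+s'\sqrt p\,H_p+\sum_{k\ge2}s'^kE_k\Big),\qquad E_k=\sum_{j_1<\cdots<j_k}D_{j_1}\cdots D_{j_k}.$$

Distinct products in $E_k$ are orthogonal in mean square for the Frobenius norm. Hence $E\|E_k\|_F^2\le(pE\|D_1\|_F^2)^k/k!$. The sum over $k\ge2$ is therefore $O_P(p^{-1})$, uniformly in $\xi$. Consequently

$$\sqrt p\,\{\Psi_p(s)-(1-s)I\}=\xi I+(2\pi i/\alpha)H_p+o_P(1), \tag{14}$$

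uniformly on the disk $\Delta'=-(2\pi i/\alpha)\Delta$. This disk lies in the open right half-plane.

If $H_p\in\mathcal B$ and the error in (14) is small enough, Rouché's theorem gives a zero of the determinant at some $\xi\in\Delta'$. At this zero,

$$|1-s|^2=1-\frac{2\operatorname{Re}\xi}{\alpha p^{3/2}}+O(p^{-2}),$$

which lies in $(0,1)$ for large $p$. So the probability of divergence at $p$ has lower limit at least $P(H\in\mathcal B)>0$.

Finally, take a subsequence along which the error in (14) tends to zero almost surely. The event that $H_p\in\mathcal B$ infinitely often along this subsequence has positive probability. It is invariant under finite permutations of the $S_j$, so it has probability one by the Hewitt–Savage law. □
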